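# The Minimax Regret of Distributed Online Composite Optimization With Approximate Mirror Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study online composite optimization over a time-varying network in which each node reaches the regularizer only by solving one mirror descent subproblem per round, up to an additive error $\rho$. Approximate mirror descent needs $\rho=\mathcal O(T^{-3/2})$ to keep an average regret of order $1/\sqrt T$ over $T$ rounds. We show that the largest error any algorithm can tolerate is of order $1/(\sqrt T\ln\ln T)$. More generally, for $m\ge2$ nodes with mixing time $\tau$, the dimension-free minimax average regret of the normalized Euclidean problem is, up to absolute constants,

$$m\sqrt{\frac{\tau}{T}}+m\rho\left(1+\log_2^+\frac{\ln T}{\ln(2+\rho^2T)}\right).$$

The upper bound is attained by a deterministic algorithm that works with any smooth and strongly convex mirror map and does not require a Lipschitz regularizer. It extends to two-point bandit feedback. The lower bound holds for all randomized algorithms, with messages of any length.

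## I. Introduction

Distributed optimization methods let the nodes of a network minimize a sum of locally held functions by exchanging messages with their neighbors [2]. When the functions change over time, an average regret of order $1/\sqrt T$ is attainable [3], and its dependence on a fixed network is now nearly settled [4]. A regularizer is usually handled by keeping it inside the mirror step [5], [6]. For many regularizers that step has no closed form and must be computed approximately.

Yuan, Hong, Ho and Xu [1] brought these features together in the problem

$$\min_{x\in\mathcal K}\ \sum_{t=1}^T\sum_{i=1}^m\big(\ell_{i,t}(x)+r(x)\big).\tag{1}$$

In each round of their algorithm ODCMD, node $i$ solves

$$\min_{x\in\mathcal K}\ \langle\nabla\ell_{i,t}(x_{i,t}),x\rangle+r(x)+\tfrac1\eta V(x,x_{i,t})\tag{2}$$

up to an error $\rho_t$ in the objective value, where $V$ is a Bregman divergence. The errors add a term of order $\frac1T\sum_t\sqrt{\rho_t/\eta}$ to the average regret. Accordingly, [1] obtains the rate $T^{-1/2}$ for $\rho_t=t^{-3/2}$, and the rate $T^{-1/4}$ for $\rho_t=1/t$.

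The square root is familiar from offline optimization [7], where stronger accuracy criteria involving dual information have also been studied [8], [9]. Inexact online proximal methods are analyzed in [10], [11]. The closest later work is [12], which proves that the square-root term is tight for online mirror descent. Approximate linear optimization oracles, called many times per round, are treated in [13], [14], and lower bounds for exact linear optimization oracles were recently obtained in [15]–[17].

We ask how accurately the subproblems (2) must be solved when the algorithm is free to choose them. To our knowledge this question has not been considered. Our contributions are as follows.

- First, we give an algorithm, Distributed Minorant Flattening (DMF), which solves one subproblem and sends one vector per node and round. An error $\rho$ adds only $\mathcal O(\rho\ln\ln T)$ per node to its average regret, with a constant that does not depend on the network. This raises the tolerable error from $T^{-3/2}$ to $1/(\sqrt T\ln\ln T)$.
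- Second, we extend DMF to two-point bandit feedback. There the factor $\ln\ln T$ disappears once the dimension is at least a fixed power of $T$.
- Third, we prove a matching lower bound under full information. In particular, the factor $\ln\ln T$ is necessary. It remains necessary for any number of nodes, although all of them query the same regularizer.

Section II describes the setting. Sections III and IV treat the two feedback models, Section V gives the lower bound, and Section VI concludes. The lemmas are proved in the appendices.

*Notation and Terminology:* The norm $\|\cdot\|$ is Euclidean, $[m]=\{1,\dots,m\}$, and $\log_2^+=\max\{0,\log_2\}$. For quantities indexed by the nodes, a bar denotes the network average, as in $\bar g_k=\frac1m\sum_i g_{i,k}$.

## II. Problem Setting

### A. The Problem

The network at time $t$ is given by a weight matrix $P(t)$. Node $i$ hears from node $j$ if $[P(t)]_{ij}>0$. In round $t$, every node $i$ does the following, in order:

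- it approximately solves one subproblem;
- it exchanges messages with its neighbors;
- it commits to a decision $x_{i,t}\in\mathcal K$;
- it receives feedback on $\ell_{i,t}$.

This is the cycle of operations in [1], started at the subproblem. With $x^\star$ a solution of (1), the average regularized regret of node $j$ is

$$\overline{\mathrm{Reg}}_j(T)=\frac1T\sum_{t=1}^T\sum_{i=1}^m\big(\ell_{i,t}(x_{j,t})+r(x_{j,t})-\ell_{i,t}(x^\star)-r(x^\star)\big).$$

### B. Oracle and Feedback Models

Let $V(x,y)=\omega(x)-\omega(y)-\langle\nabla\omega(y),x-y\rangle$ for a mirror map $\omega$. Up to an additive constant, the subproblems (2) with an arbitrary linear term are exactly the problems

$$\Phi_\eta(\theta)=\min_{x\in\mathcal K}\ r(x)+\tfrac1\eta\big(\omega(x)-\langle\theta,x\rangle\big),\qquad\theta\in\mathbb R^d,\ \eta>0.\tag{3}$$

A call $\mathsf{Prox}(\theta,\eta)$ in round $t$ returns a point of $\mathcal K$ whose objective value is at most $\Phi_\eta(\theta)+\rho_t$. Any oracle with this property is *admissible*. The sequence $\rho_t$ is nonincreasing. As in ODCMD, these calls are the only access to $r$.

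Under *full-information feedback*, node $i$ learns $\ell_{i,t}$, although our algorithm uses only a subgradient $\nabla_{i,t}$ at $x_{i,t}$. Under *bandit feedback*, it learns the values of $\ell_{i,t}$ at two points of $\mathcal K$.

### C. Assumptions

**Assumption 1.** The matrices $P(t)$ are doubly stochastic. There is an integer $\tau$ such that every product of $\tau$ consecutive matrices has all entries within $\frac1{2m}$ of $\frac1m$.

This covers the networks of [1], which have positive weights at least $\zeta$ and are connected over windows of $B$ rounds. For them, [18, Corollary 1] gives

$$\big|[P(t)\cdots P(s)]_{ij}-\tfrac1m\big|\le\big(1-\tfrac{\zeta}{4m^2}\big)^{(t-s)/B-2},$$

so $\tau=\mathcal O(m^2B\ln(2m)/\zeta)$.

**Assumption 2.** The set $\mathcal K\subset\mathbb R^d$ is compact and convex, with diameter at most $D$. The losses are convex and $G$-Lipschitz on $\mathcal K$, and the subgradients used have norm at most $G$. The function $r:\mathcal K\to\mathbb R$ is convex and lower semicontinuous.

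**Assumption 3.** The function $\omega$ is $1$-strongly convex on $\mathbb R^d$, and $\nabla\omega$ is $\chi$-Lipschitz for an integer $\chi\ge1$. Hence $\frac12\|x-y\|^2\le V(x,y)\le\frac\chi2\|x-y\|^2$.

*Remark 1.* In [1], strong convexity and smoothness are required on $\mathcal K$, in an arbitrary norm. Equivalence of norms and the extension theorem of [19] reduce that case to Assumption 3 with a larger $\chi$. Two further hypotheses of [1], the Lipschitz continuity of $r$ and the convexity of $V(x,\cdot)$, are not needed here.

For a constant error $\rho_t=\rho$, we write

$$\varrho=\frac{\rho}{GD},\qquad\Lambda=1+\log_2^+\frac{\ln T}{\ln(2+\varrho^2T)}.$$

## III. Full-Information Feedback Model

### A. Algorithm DMF

Each subproblem defines a concave function on $\mathbb R^d$,

$$q_{\theta,\eta}(x)=\Phi_\eta(\theta)-\tfrac1\eta\big(\omega(x)-\langle\theta,x\rangle\big).$$

We call it a *minorant*, because $q_{\theta,\eta}\le r$ on $\mathcal K$. The oracle returns a point $y$ with $r(y)\le q_{\theta,\eta}(y)+\rho_t$. Since $\Phi_\eta$ is a minimum of affine functions, $q_{\theta,\eta}(x)$ is also concave in $\theta$. For all $x,y$,

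$$q_{\theta,\eta}(x)=q_{\theta,\eta}(y)+\tfrac1\eta\langle\theta-\nabla\omega(y),x-y\rangle-\tfrac1\eta V(x,y).\tag{4}$$

DMF performs dual averaging on the linearized losses and on minorants of $r$. The curvature of these minorants would soon exhaust the strong convexity of the method. Old minorants are therefore merged and replaced by flatter ones, using the following procedure.

**Algorithm 1:** $\mathsf{Flatten}(\theta,\eta,n)$

1. Set $\eta'=n\eta/\chi$, $\ y=\mathsf{Prox}(\theta,\eta)$, and $\phi_1=\nabla\omega(y)+\frac{\eta'}{\eta}(\theta-\nabla\omega(y))$.
2. For $a=1,\dots,n$, set $v_a=\mathsf{Prox}(\phi_a,\eta')$ and $\phi_{a+1}=\phi_a-(v_a-y)$.
3. Return $\theta'=\frac1n\sum_{a=1}^n\phi_a$.

The rounds are divided into $N=\lceil T/S\rceil$ blocks of length $S\ge\max\{3,\tau\}$. Given a step size $\eta$, put $\eta_1=\eta$ and, for $l\ge1$,

$$b_l=S^{2^{l-1}},\qquad n_l=4\chi b_l,\qquad W_l=2^{l+3}\chi\,b_l/S,\qquad\eta_{l+1}=4b_l\eta_l.$$

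Thus $W_1=16\chi$ and $W_{l+1}=2b_lW_l$. A *record* of level $l$ consists of a weight $w$ and a vector $\theta$. It represents the function $w\,q_{\theta,\eta_l}$. The values of $\Phi$ are never needed.

**Algorithm 2:** DMF at node $i$

Initialize $c_1=130\chi/\eta$, $\ g_{i,0}=0$, and $\theta_{i,1}=\nabla\omega(x_0)$ for a common point $x_0\in\mathcal K$.

*At the start of block $k$:*

1. Create a waiting record of level 1, with weight 1 and vector $\theta_{i,k}$.
2. For $l=1,2,\dots$ in turn:
   - If a level-$l$ job was started $W_l$ blocks ago, close it. Replace its input record by a waiting record of level $l+1$, with weight $W_l$ and with the job's output $\theta^{\rm out}$ as vector.
   - If the waiting level-$l$ records have total weight $W_l$, merge them into one input record, with weight $W_l$ and with their weighted mean $\theta^{\rm in}$ as vector. Start the level-$l$ job $\mathsf{Flatten}(\theta^{\rm in},\eta_l,n_l)$.
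3. With sums over the jobs just closed, compute
$$\lambda_k=\sum W_l\Big(\frac1{\eta_l}-\frac1{\eta_{l+1}}\Big),\qquad h_{i,k}=\sum W_l\Big(\frac{\theta^{\rm in}}{\eta_l}-\frac{\theta^{\rm out}}{\eta_{l+1}}\Big),$$
$$c_{k+1}=c_k-\frac1\eta+\lambda_k,\qquad\tilde\theta_{i,k}=\frac{(c_k-1/\eta)\,\theta_{i,k}+h_{i,k}-g_{i,k-1}}{c_{k+1}}.$$

*During block $k$:*

4. Use the first call to obtain $y_{i,k}=\mathsf{Prox}(\theta_{i,k},2\eta)$. Play $y_{i,k}$ throughout the block.
5. Give the other $S-1$ calls to the open job, if any, of the level $l$ for which $k\equiv2^{l-1}\pmod{2^l}$.
6. Starting from $\tilde\theta_{i,k}$, average with the weights $P(t)$ in each round. The result is $\theta_{i,k+1}$.
7. Let $g_{i,k}$ be the mean of the vectors $\nabla_{i,t}$ over the block.

The schedule is the same at all nodes. By induction on $l$, the level-$l$ jobs start in the blocks

$$W_1+\dots+W_{l-1}+aW_l,\qquad a=1,2,\dots\tag{5}$$

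Hence at most one job per level is open. Each job is offered $2^{-l}W_l(S-1)\ge\frac{16}3\chi b_l\ge n_l+1$ calls, so it finishes before it is closed.

### B. Main Convergence Results

Let $\hat\rho_k=\rho_{(k-1)S+1}$ be the largest error allowed in block $k$, and let $L=1+\log_2\log_ST$.

**Theorem 1.** *Let Assumptions 1–3 hold, let $\max\{3,\tau\}\le S\le T$, and set $\eta=2\chi\frac DG\sqrt{S/T}$. For every loss sequence, every admissible oracle and every node $j$, DMF satisfies*

$$\overline{\mathrm{Reg}}_j(T)\le80\,\chi mGD\sqrt{\frac ST}+18\,\chi mL\,\frac ST\sum_{k=1}^N\hat\rho_k.$$

**Corollary 1.** *Let $\rho_t=\rho\le GD$ and $T\ge\max\{3,\tau\}$. With $S=\max\{3,\tau,\lceil\varrho^2T\rceil\}$,*

$$\overline{\mathrm{Reg}}_j(T)\le160\,\chi m\Big(GD\sqrt{\tau/T}+\rho\Lambda\Big).$$

*Proof.* We have $\sqrt{S/T}\le\sqrt{3\tau/T}+\varrho$ and $NS\le2T$. Also $S^2\ge2+\varrho^2T$, so $L\le\Lambda+1\le2\Lambda$. Substitute these bounds in Theorem 1. ∎

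*Remark 2.* With $S=\max\{3,\tau\}$, the algorithm needs no knowledge of the errors, and $L=\mathcal O(\ln\ln T)$. Since waiting records can be stored as a running sum, each node keeps $\mathcal O(L)$ vectors.

### C. Discussions

*Retuning ODCMD does not suffice.* Take $m=1$, $\mathcal K=[-\frac12,\frac12]$, $r=0$, $\omega(x)=x^2/2$ and $\rho\le1$. As observed in [12], under a constant loss of slope $\min\{1,\sqrt{2\rho/\eta}\}$ the oracle may leave the iterate at the origin forever. Alternating slopes $\pm1$ with exact answers cause average regret $\Omega(\min\{1,\eta\})$. Every constant step size therefore has worst-case average regret $\Omega(\rho^{1/3})$.

Regularized dual averaging [6] does not propagate errors. However, its subproblem in round $t$ has step size $t\eta$, so the solution is located only to within $\sqrt{2t\eta\rho}$. The usual perturbation argument then again asks for $\rho=\mathcal O(T^{-3/2})$.

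*Origin of the double logarithm.* Flattening with $n$ calls divides the curvature by a factor of order $n$ and loses $\mathcal O(\rho)$ in height, whatever $n$ is. A minorant that is $n$ times flatter can wait $n$ times longer, which leaves $n$ times more calls for its next flattening. The gain is thus squared from one level to the next, and $\mathcal O(\ln\ln T)$ levels suffice.

*Borrowed ideas.* The model function in our analysis follows Nesterov [20]. Algorithm 1 is an averaged inexact dual gradient method, and the fact that such methods do not accumulate oracle errors is known from [21]. The hierarchy of merges is in the spirit of [22]. Spreading the averaging over a block follows [4].

### D. Proof of Theorem 1

The proof rests on three lemmas. The first says that flattening loses little, uniformly over the whole space.

**Lemma 1.** *If $n\ge2\chi$ and all calls in $\mathsf{Flatten}(\theta,\eta,n)$ have error at most $\rho$, then $q_{\theta',\eta'}\ge q_{\theta,\eta}-13\chi\rho$ on $\mathbb R^d$.*

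*Proof.* See Appendix A. ∎

Complete the last block with zero losses, and with uniform averaging in the added rounds. Define

$$z_k=(\nabla\omega)^{-1}(\bar\theta_k),\qquad\bar q_k=\frac1m\sum_iq_{\theta_{i,k},\eta},\qquad\sigma_k=\max_i\|\theta_{i,k}-\bar\theta_k\|.$$

The second lemma is a regret bound for the virtual points $z_k$. It also pays for the disagreement $\sigma_k$.

**Lemma 2.** *For arbitrary vectors $g_{i,k}$ and every $u\in\mathcal K$,*

$$\sum_{k<N}\langle\bar g_k,z_k-u\rangle+\sum_{k\le N}\Big(\bar q_k(z_k)-r(u)+\frac{4\sigma_k^2}\eta\Big)\le\frac{65\chi^2D^2}\eta+\frac\eta m\sum_{k<N}\sum_i\|g_{i,k}\|^2+13\chi L\sum_{k\le N}\hat\rho_k.$$

*Proof.* See Appendix B. ∎

The third lemma relates the virtual points to the decisions.

**Lemma 3.** *For all $i,j,k$:*

(a) $\|y_{i,k}-y_{j,k}\|\le2\sigma_k+4\sqrt{\eta\hat\rho_k}$;

(b) $r(y_{j,k})+G\|y_{j,k}-z_k\|\le\bar q_k(z_k)+\hat\rho_k+2\eta G^2+3\sigma_k^2/\eta$.

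*Proof.* See Appendix C. ∎

Let $f_{i,k}$ be the mean of the losses of node $i$ over block $k$. Then $g_{i,k}$ is a subgradient of $f_{i,k}$ at $y_{i,k}$, of norm at most $G$. Consequently,

$$\begin{aligned}f_{i,k}(y_{j,k})-f_{i,k}(x^\star)&\le G\|y_{j,k}-y_{i,k}\|+\langle g_{i,k},y_{i,k}-x^\star\rangle\\&\le2G\|y_{j,k}-y_{i,k}\|+G\|y_{j,k}-z_k\|+\langle g_{i,k},z_k-x^\star\rangle.\end{aligned}$$

By Lemma 3(a), $2G\|y_{j,k}-y_{i,k}\|\le\sigma_k^2/\eta+4\hat\rho_k+8\eta G^2$. Averaging over $i$ and using Lemma 3(b) gives

$$\frac1m\sum_i\big(f_{i,k}(y_{j,k})-f_{i,k}(x^\star)\big)+r(y_{j,k})\le\langle\bar g_k,z_k-x^\star\rangle+\bar q_k(z_k)+\frac{4\sigma_k^2}\eta+5\hat\rho_k+10\eta G^2.\tag{6}$$

For $k=N$ we bound the difference of losses by $GD$ instead, which gives (6) with $GD$ in place of the inner product.

Optimality of $x^\star$ implies $r(x^\star)\le\min_{\mathcal K}r+GD$. The added rounds therefore lower the cumulative regret by at most $mSGD$. Summing (6) and applying Lemma 2, we obtain

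$$\overline{\mathrm{Reg}}_j(T)\le\frac{mS}T\Big(\frac{65\chi^2D^2}\eta+11\eta G^2N+2GD+(5+13\chi L)\sum_k\hat\rho_k\Big).$$

Since $NS\le2T$ and $S\le T$, the first three terms contribute at most $(32.5+44+2)\chi mGD\sqrt{S/T}$. This proves the theorem. ∎

## IV. Bandit Feedback Model

### A. Algorithm BanDMF

As in [1], suppose that $\mathcal K$ contains the ball of radius $\underline R$ about the origin. Put $\xi=1/T$ and $\delta=\xi\underline R$. BanDMF is Algorithm 2 with

$$\nabla_{i,t}=(1-\xi)\frac d{2\delta}\Big(\ell_{i,t}\big((1-\xi)x_{i,t}+\delta u_{i,t}\big)-\ell_{i,t}\big((1-\xi)x_{i,t}-\delta u_{i,t}\big)\Big)u_{i,t},$$

where $u_{i,t}$ is a fresh uniformly random unit vector. Both query points lie in $\mathcal K$ by convexity.

### B. Main Convergence Results

**Theorem 2.** *Let Assumptions 1–3 hold, with losses fixed in advance, $\rho_t=\rho\le GD$ and $T\ge\max\{3,\tau,d\}$. Take $S=\max\{3,\tau,d,\lceil\varrho^2T\rceil\}$ and $\eta$ as in Theorem 1. Then, for an absolute constant $C$,*

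$$\mathbb E\big[\overline{\mathrm{Reg}}_j(T)\big]\le C\chi m\Big(GD\sqrt{(\tau+d)/T}+\rho L\Big).$$

*Here $L\le2\Lambda$. If $d\ge T^\alpha$, then also $L\le1+\log_2(1/\alpha)$.*

### C. Proof of Theorem 2

Let $\breve\ell_{i,t}(x)=\mathbb E_v\,\ell_{i,t}((1-\xi)x+\delta v)$, with $v$ uniform in the unit ball. This function is convex and $G$-Lipschitz, and it is within $\xi GD$ of $\ell_{i,t}$ on $\mathcal K$.

We use two known properties of the two-point estimator. Given the past, $\nabla_{i,t}$ has mean $\nabla\breve\ell_{i,t}(x_{i,t})$ [23], and its second moment is at most $C_0dG^2$ for an absolute constant $C_0$ [24].

Condition on the history up to the choice of the points $y_{i,k}$. The estimators of block $k$ are then independent, so

$$\mathbb E\|g_{i,k}\|^2\le G^2+C_0dG^2/S\le(1+C_0)G^2.$$

Inequality (6) holds for the smoothed losses, with $\bar g_k$ replaced by its conditional mean. Since $z_k$ is determined by the history and $x^\star$ is deterministic, this replacement does not change the expectation of the inner product.

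Taking expectations in Lemma 2 now gives the bound of Theorem 1 with a larger absolute constant, plus the smoothing error $2m\xi GD$. We conclude as in Corollary 1. ∎

## V. Lower Bounds

### A. Main Results

In this section $\omega=\frac12\|\cdot\|^2$, the set $\mathcal K$ is the centered ball of diameter $D$, and $T\ge3$. Algorithms have full-information feedback, may share randomness, and may send messages of any length.

**Theorem 3.** *Let $\rho_t=\rho\in(0,GD]$. Fix an algorithm and a node $j$.*

(a) *Let $d\ge2T+4096\,mT(T+1)/\varrho^3$. On every network there are a convex $G$-Lipschitz regularizer, a fixed sequence of $G$-Lipschitz linear losses, and an admissible oracle for which*
$$\mathbb E[\overline{\mathrm{Reg}}_j(T)]\ge m\rho\Lambda/16.$$

(b) *Let $m\ge2$ and $\tau\le T$. On a network satisfying Assumption 1, there are $G$-Lipschitz linear losses for which, with $r=0$ and an exact oracle,*
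$$\mathbb E[\overline{\mathrm{Reg}}_j(T)]\ge\tfrac18mGD\sqrt{\tau/T}.$$

Let $\mathcal R$ be the smallest expected average regret that an algorithm can guarantee for every node, over all dimensions, all instances satisfying Assumptions 1 and 2, and all admissible oracles.

**Corollary 2.** *For $m\ge2$, $\tau\le T$ and $\rho_t=\rho\le GD$,*

$$\frac1{32}\le\frac{\mathcal R}{m\big(GD\sqrt{\tau/T}+\rho\Lambda\big)}\le160.$$

*Moreover, for fixed $m,\tau,G,D$ and $T\to\infty$:*

(i) *With a constant error $\rho\le GD$, we have $\mathcal R=\mathcal O(1/\sqrt T)$ if and only if $\rho=\mathcal O\big(1/(\sqrt T\ln\ln T)\big)$.*

(ii) *With $\rho_t=GD\,t^{-\alpha}$, the order of $\mathcal R$ is $T^{-1/2}$ for $\alpha>\frac12$, $\ T^{-1/2}\ln\ln T$ for $\alpha=\frac12$, and $T^{-\alpha}$ for $0<\alpha<\frac12$.*

*Proof.* The two-sided bound combines Corollary 1 and Theorem 3.

For (i), we always have $\Lambda=\mathcal O(\ln\ln T)$. Conversely, $\rho\Lambda=\mathcal O(1/\sqrt T)$ forces $\varrho^2T=\mathcal O(1)$, and then $\Lambda=\Theta(\ln\ln T)$.

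For (ii), the lower bounds follow from Theorem 3 with $\rho=\rho_T$. For the upper bounds, use $S\sum_k\hat\rho_k\le S\rho_1+\sum_t\rho_t$ in Theorem 1. Take $S=\max\{3,\tau\}$ when $\alpha\ge\frac12$. Otherwise take $S=\lceil T^{1-2\alpha}\rceil$, for which $L=\mathcal O(1)$. ∎

*Remark 3.* The lower bound concerns the accuracy criterion of [1], in which the solver returns only a point. It does not apply to solvers that also return dual certificates. The construction below hides future directions by a random rotation, as in [25]. It shares with [15]–[17] the idea of keeping the comparator ahead of the oracle's answers. Here this must be done on about $\ln\ln T$ scales at once, while each answer is wrong by at most $\rho$ in total.

### B. Proof of Theorem 3

By scaling, assume $G=D=1$.

*Part (b).* Let $P(t)$ be uniform averaging when $t\equiv1\pmod\tau$, and the identity otherwise. Give node $j$ zero losses. In each of the first $\lfloor T/\tau\rfloor$ periods of $\tau$ rounds, give all other nodes the loss $\pm[x]_1$, with one independent sign per period. Later losses are zero.

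Node $j$ cannot learn a sign during its period, so its decisions have expected loss zero. By Khintchine's inequality, its expected average regret is at least

$$\frac{(m-1)\tau}{2T}\sqrt{\lfloor T/\tau\rfloor/2}\ge\frac m8\sqrt{\tau/T}.$$

*Part (a).* First take zero losses and $r(x)=\pm\rho[x]_1$ with a random sign. Answering as though $r=0$ is admissible and reveals nothing, so the expected average regret is $m\rho/2$.

Now put

$$\varepsilon=\frac1{4\sqrt T},\qquad b=\max\{2,\lceil\rho/\varepsilon\rceil\},\qquad H=\big\lfloor\log_2\log_b\sqrt T\big\rfloor.$$

Since $b\le2+4\rho\sqrt T\le(2+\rho^2T)^2$, we have $\Lambda\le\max\{1,H+4\}$. Hence $\max\{\frac12,\frac H8\}\ge\Lambda/16$, and it suffices to prove the bound $m\rho H/8$ when $H\ge1$.

*The regularizer.* Let $k_l=b^{2^l}$. Put $\beta_0=0$, and $\beta_l=k_l\varepsilon$ for $l\in[H]$, so that $\beta_H\le\frac14$. Draw a uniformly random orthonormal system $e_1,w_1,\dots,e_{T+1},w_{T+1}$. Define

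$$a_t=\varepsilon(e_1+\dots+e_t),\qquad p_{s,l}=a_{s-1}+\beta_lw_s\in\mathcal K,\qquad E_t=\operatorname{span}\{e_s,w_s:s\ge t\},$$

and

$$r_t(x)=\min_\mu\Big\{\Big\|x-\sum_{s,l}\mu_{s,l}\,p_{s,l}\Big\|-\frac\rho4\sum_{s,l}l\,\mu_{s,l}\Big\},\tag{7}$$

where $\mu$ ranges over the probability distributions on $[t]\times\{0,\dots,H\}$. The regularizer is $r=r_{T+1}$. Each $r_t$ is convex and $1$-Lipschitz, satisfies $r_t\ge r$, and depends only on the first $t$ pairs $(e_s,w_s)$.

For $l\in[H]$ let

$$h^+_{t,l}=\frac1{\beta_l}\sum_{s=t}^{t+k_l-1}(w_s+e_s),\qquad h^-_{t,l}=\frac1{\beta_l}\sum_{s=t-k_l}^{t-1}(w_s-e_s),$$

omitting indices outside $[T+1]$. These two vectors are orthogonal, and

$$\|h^\pm_{t,l}\|\le\frac{\sqrt2}{k_{l-1}\varepsilon},\qquad\langle h^+_{t,l}+h^-_{t,l},\,p_{s,l'}-a_{t-1}\rangle\ge\mathbf 1\{l'\ge l\}.\tag{8}$$

To check the second inequality, first let $s\ge t$. Then $p_{s,l'}-a_{t-1}=\beta_{l'}w_s+\varepsilon(e_t+\dots+e_{s-1})$. This vector is orthogonal to $h^-_{t,l}$, and all terms of its product with $h^+_{t,l}$ are nonnegative. If $s<t+k_l$, the term $w_s$ contributes $\beta_{l'}/\beta_l$. Otherwise the vectors $e$ contribute $k_l\varepsilon/\beta_l=1$. For $s<t$, we have $p_{s,l'}-a_{t-1}=\beta_{l'}w_s-\varepsilon(e_s+\dots+e_{t-1})$, and the same argument applies to $h^-_{t,l}$.

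*The losses.* Set $g_t^\pm=\frac\rho4\sum_{l=1}^Hh^\pm_{t+1,l}$, and give every node the loss $\langle g_t^-,x\rangle$ in round $t$. This loss depends only on the first $t$ pairs. By (8),

$$\|g_t^-\|\le\|g_t^-+g_t^+\|\le\frac\rho{2\varepsilon}\sum_{l\ge0}\frac1{k_l}\le\frac\rho{b\varepsilon}\le1,$$

and $\langle g_t^-+g_t^+,p_{s,l}-a_t\rangle\ge\rho l/4$ for all $s,l$. Substituting both facts in (7) gives

$$r(x)\ge-\langle g_t^-+g_t^+,x-a_t\rangle.$$

The comparator $u=p_{T+1,H}$ satisfies $r(u)\le-\rho H/4$ and $\langle g_t^-,u-a_t\rangle=0$. Since also $\langle g_t^+,a_t\rangle=0$, every $x\in\mathcal K$ satisfies

$$\langle g_t^-,x-u\rangle+r(x)-r(u)\ge\frac{\rho H}4-\langle g_t^+,x\rangle.\tag{9}$$

*The oracle.* Call a query $(\theta,\eta)$ in round $t$ *good* if the projection of $\theta$ onto $E_t$ has norm at most $\frac\rho8\|\theta\|$.

**Lemma 4.** *For a good query in round $t$, the exact solution of (3) with $r_t$ in place of $r$ is a $\rho$-approximate solution of (3).*

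*Proof.* See Appendix D. ∎

Our oracle answers good queries in this way and all other queries exactly. It is therefore admissible.

Consider the *ideal run*, in which every query of round $t$ is answered using $r_t$. Given the algorithm's randomness, the queries of round $t$ in this run depend only on the first $t-1$ pairs. The decisions of round $t$ depend only on the first $t$ pairs. The later vectors have conditional mean zero, so $\mathbb E\langle g_t^+,x_{j,t}\rangle=0$. By (9), the expected average regret against $u$ in the ideal run is at least $m\rho H/4$.

Given the first $t-1$ pairs, each remaining vector is uniform on a sphere in a subspace of dimension at least $d-2T$. By Markov's inequality and a union bound, the probability that some query of the ideal run is not good is at most

$$mT\cdot\frac{2(T+1)}{d-2T}\cdot\frac{64}{\rho^2}\le\frac\rho{32}.$$

Outside this event the actual and ideal runs coincide. The average regret against $u$ always lies in $[-2m,2m]$. Its expectation in the actual run is thus at least $m\rho H/4-m\rho/8\ge m\rho H/8$. Some fixed orthonormal system attains this bound. ∎

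## VI. Conclusion

We have determined the minimax regret of distributed online composite optimization with one approximate mirror step per node and round. In Euclidean geometry the bounds match, up to absolute constants, in the horizon, the error, the number of nodes and the mixing time. The cost of the errors adds to the cost of the network, and the critical error is of order $1/(\sqrt T\ln\ln T)$.

Three questions remain. The lower bound uses a dimension polynomial in $T$, and we do not know the answer in fixed dimension. Mirror maps without a Lipschitz gradient, such as the entropy, are not covered. Finally, we have counted calls and their accuracy, whereas the work of a particular inner solver may also depend on the step size.

## Appendix A: Proof of Lemma 1

Write $q=q_{\theta,\eta}$, $\ q_a=q_{\phi_a,\eta'}$ and $q'=q_{\theta',\eta'}$. Put

$$s=\frac{\theta-\nabla\omega(y)}\eta,\qquad\psi(x)=r(x)-\langle s,x-y\rangle,\qquad\Delta_a=\sum_{a'\le a}(v_{a'}-y).$$

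Then $\phi_a=\nabla\omega(y)+\eta's-\Delta_{a-1}$. From $r\ge q$, identity (4) and $\chi/\eta=n/\eta'$,

$$\psi(x)\ge q(y)-\frac n{2\eta'}\|x-y\|^2\qquad(x\in\mathcal K).\tag{10}$$

From $q_a(v_a)\ge r(v_a)-\rho$, identity (4) and $V(v_a,y)\ge\frac12\|v_a-y\|^2$,

$$q_a(y)\ge\psi(v_a)+\frac{\|\Delta_a\|^2-\|\Delta_{a-1}\|^2}{2\eta'}-\rho.$$

Summing and using the convexity of $\psi$, we get for $1\le a\le n$

$$\sum_{a'\le a}q_{a'}(y)\ge a\,\psi\Big(y+\frac{\Delta_a}a\Big)+\frac{\|\Delta_a\|^2}{2\eta'}-a\rho.\tag{11}$$

*Height at $y$.* Take $a=n$ and apply (10). The quadratic terms cancel. By concavity in $\theta$,

$$q'(y)\ge\frac1n\sum_aq_a(y)\ge q(y)-\rho.$$

*Slope at $y$.* Convexity of $\psi$, inequality (10) and $\psi(y)=r(y)\le q(y)+\rho$ give

$$a\Big[\psi\Big(y+\frac{\Delta_a}a\Big)-r(y)\Big]\ge2n\Big[\psi\Big(y+\frac{\Delta_a}{2n}\Big)-r(y)\Big]\ge-2n\rho-\frac{\|\Delta_a\|^2}{4\eta'}.$$

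The left side of (11) is at most $a\,r(y)$. Hence $\|\Delta_a\|^2\le12n\eta'\rho$, and the same bound holds for $\Delta=\frac1n\sum_{a=1}^n\Delta_{a-1}$.

Finally, (4) and $\eta'\ge2\eta$ give, for every $x\in\mathbb R^d$,

$$\begin{aligned}q'(x)-q(x)&=q'(y)-q(y)-\frac{\langle\Delta,x-y\rangle}{\eta'}+\Big(\frac1\eta-\frac1{\eta'}\Big)V(x,y)\\&\ge-\rho-\frac{\|\Delta\|\,\|x-y\|}{\eta'}+\frac{\|x-y\|^2}{4\eta}\\&\ge-\rho-\frac{\eta\|\Delta\|^2}{\eta'^2}\ \ge\ -(1+12\chi)\rho.\end{aligned}$$

Since $\chi\ge1$, the lemma follows. ∎

## Appendix B: Proof of Lemma 2

*Coefficients.* Write $c=c_1$. The ratios $W_l/\eta_l$ start at $16\chi/\eta$ and halve at each level, so their sum is $32\chi/\eta$. By step 3, $c-c_{k+1}$ is the sum of $w/\eta_l$ over the records that a node holds during block $k$. Level $l$ holds weight at most $2W_l$, so $c_k\ge66\chi/\eta$. Therefore

$$0\le\lambda_k\le32\chi/\eta,\qquad c_k-1/\eta\ge c/2.\tag{12}$$

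*The model.* With the sum over the jobs closed by node $i$ in block $k$, define

$$R_{i,k}=\sum W_l\big(q_{\theta^{\rm out},\eta_{l+1}}-q_{\theta^{\rm in},\eta_l}+13\chi\hat\rho_{k-W_l}\big).$$

By Lemma 1, $R_{i,k}\ge0$ on $\mathbb R^d$. Up to a constant, $R_{i,k}=\lambda_k\omega-\langle h_{i,k},\cdot\rangle$. It is thus a nonnegative function with a $\chi\lambda_k$-Lipschitz gradient, which implies

$$\|\nabla R_{i,k}(x)\|^2\le2\chi\lambda_kR_{i,k}(x)\le\frac{64\chi^2}\eta R_{i,k}(x).\tag{13}$$

Consider the sum of the functions represented by the records of node $i$. Step 1 adds $q_{\theta_{i,k},\eta}$ to it. Closing jobs adds $R_{i,k}$, less the constants $13\chi W_l\hat\rho_{k-W_l}$. Merging does not decrease it, by concavity in $\theta$. At the end it is at most $Nr$ on $\mathcal K$, because the total weight is $N$.

By (5) and the monotonicity of $\hat\rho_k$, the constants belonging to one level sum to at most $13\chi\sum_k\hat\rho_k$. A level with a closed job has $W_l\le N$, hence $b_l\le T$ and $l\le L$. Consequently,

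$$\sum_{k\le N}\big(\bar q_k(u)+\bar R_k(u)\big)\le Nr(u)+13\chi L\sum_{k\le N}\hat\rho_k.\tag{14}$$

Now let

$$M_1=cV(\cdot,x_0),\qquad M_{k+1}=M_k+\langle\bar g_{k-1},\cdot\rangle+\bar q_k+\bar R_k.$$

Step 6 preserves network averages. By step 3 and induction, $M_k=c_k(\omega-\langle\bar\theta_k,\cdot\rangle)$ up to a constant. Hence

$$M_k=M_k(z_k)+c_kV(\cdot,z_k),\qquad\bar q_k=\bar q_k(z_k)-\tfrac1\eta V(\cdot,z_k).$$

Together with (12), this gives

$$M_{k+1}(z_{k+1})-M_k(z_k)\ge\frac c4\|z_{k+1}-z_k\|^2+\langle\bar g_{k-1},z_{k+1}\rangle+\bar q_k(z_k)+\bar R_k(z_{k+1}).$$

Sum over $k\le N$. Use $M_1(z_1)=0$, $\ M_{N+1}(z_{N+1})\le M_{N+1}(u)$, inequality (14), and

$$\langle\bar g_k,z_k-z_{k+2}\rangle\le\frac c8\|z_{k+1}-z_k\|^2+\frac c8\|z_{k+2}-z_{k+1}\|^2+\frac4c\|\bar g_k\|^2.$$

Since $cV(u,x_0)\le65\chi^2D^2/\eta$, the result is

$$\sum_{k<N}\langle\bar g_k,z_k-u\rangle+\sum_{k\le N}\big(\bar q_k(z_k)-r(u)+\bar R_k(z_{k+1})\big)\le\frac{65\chi^2D^2}\eta+\frac4c\sum_{k<N}\|\bar g_k\|^2+13\chi L\sum_{k\le N}\hat\rho_k.\tag{15}$$

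*The disagreement.* Put $\gamma_k=\lambda_k/c_{k+1}\in[0,1]$. Since $\nabla R_{i,k}(z_{k+1})=\lambda_k\bar\theta_{k+1}-h_{i,k}$, step 3 can be written as

$$\tilde\theta_{i,k}=(1-\gamma_k)\theta_{i,k}+\gamma_k\bar\theta_{k+1}+\epsilon_{i,k},\qquad\epsilon_{i,k}=-\frac{g_{i,k-1}+\nabla R_{i,k}(z_{k+1})}{c_{k+1}}.$$

Let $Q$ be the product of the weight matrices of block $k$. Because $S\ge\tau$, its entries are within $\frac1{2m}$ of $\frac1m$. Its rows sum to one, so

$$\theta_{i,k+1}-\bar\theta_{k+1}=\sum_{j}\Big([Q]_{ij}-\frac1m\Big)\big((1-\gamma_k)(\theta_{j,k}-\bar\theta_k)+\epsilon_{j,k}\big).$$

It follows that $\sigma_{k+1}\le\frac12\big(\sigma_k+\frac1m\sum_j\|\epsilon_{j,k}\|\big)$, and therefore

$$\sigma_{k+1}^2\le\frac12\sigma_k^2+\frac1{2m}\sum_j\|\epsilon_{j,k}\|^2.$$

Sum this inequality from $\sigma_1=0$, and use (12) and (13):

$$\frac4\eta\sum_{k\le N}\sigma_k^2\le\frac4{\eta m}\sum_{k\le N}\sum_i\|\epsilon_{i,k}\|^2\le\frac{32}{\eta c^2m}\sum_{k<N}\sum_i\|g_{i,k}\|^2+\frac{2048\chi^2}{\eta^2c^2}\sum_{k\le N}\bar R_k(z_{k+1}).$$

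As $c\eta=130\chi$, the last coefficient is less than one, and $\frac4c+\frac{32}{\eta c^2}\le\eta$. Combining this with (15) proves the lemma. ∎

## Appendix C: Proof of Lemma 3

We drop the index $k$.

(a) The function $2\eta r+\omega-\langle\theta_i,\cdot\rangle$ is $1$-strongly convex on $\mathcal K$, and $y_i$ minimizes it up to $2\eta\hat\rho$. Thus $y_i$ is within $2\sqrt{\eta\hat\rho}$ of the exact minimizer. That minimizer is a $1$-Lipschitz function of $\theta_i$, and $\|\theta_i-\theta_j\|\le2\sigma$.

(b) Let $v$ solve (3) exactly for $(\theta_i,\eta)$. Since $\nabla\omega(z)=\bar\theta$,

$$q_{\theta_i,\eta}(z)=r(v)+\tfrac1\eta\big(V(v,z)-\langle\theta_i-\bar\theta,v-z\rangle\big).$$

Comparing $y_j$ with $v$ in the subproblem of step 4 gives

$$r(y_j)+\tfrac1{2\eta}\big(V(y_j,z)-\langle\theta_j-\bar\theta,y_j-z\rangle\big)\le r(v)+\tfrac1{2\eta}\big(V(v,z)-\langle\theta_j-\bar\theta,v-z\rangle\big)+\hat\rho.$$

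Eliminating $r(v)$, we find

$$\begin{aligned}q_{\theta_i,\eta}(z)&\ge r(y_j)-\hat\rho+\tfrac1{2\eta}\Big(\tfrac12\|y_j-z\|^2-\sigma\|y_j-z\|+\tfrac12\|v-z\|^2-3\sigma\|v-z\|\Big)\\&\ge r(y_j)-\hat\rho+\frac{\|y_j-z\|^2}{8\eta}-\frac{3\sigma^2}\eta.\end{aligned}$$

Average over $i$ and use $G\|y_j-z\|\le\|y_j-z\|^2/(8\eta)+2\eta G^2$. ∎

## Appendix D: Proof of Lemma 4

Let $\Pi$ be the orthogonal projection onto $E_t$. We first show that for every $x\in\mathcal K$ there is a point $x'$ with

$$x'-x\in E_t,\qquad\|x'\|\le\|x\|,\qquad r_t(x')\le r(x)+\tfrac34\rho.\tag{16}$$

Let $\mu$ attain the minimum in the definition of $r(x)$, and put $v=\sum\mu_{s,l}p_{s,l}$. Let $\pi$ be the mass of $\mu$ on the indices $s\ge t$, and let $\pi_l$ be the part of this mass on levels at least $l$. We have

$$\Pi v=\sum_{s\ge t}\sum_l\mu_{s,l}(p_{s,l}-a_{t-1}).$$

By (8), for $2\le l\le H$,

$$\pi_l\le\langle h^+_{t,l},\Pi v\rangle\le\sqrt2\,\|\Pi v\|/\beta_{l-1}.$$

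Let $l^*$ be the largest $l\in\{0,\dots,H\}$ with $\pi\beta_l\le\|\Pi v\|$. Since $\beta_{l+1}\ge4\beta_l$, for $l^*+3\le l\le H$ we get

$$\pi_l\le\sqrt2\,\pi\beta_{l^*+1}/\beta_{l-1}\le\sqrt2\,\pi\,4^{-(l-l^*-2)}.$$

These terms sum to at most $\pi$, and every other $\pi_l$ is at most $\pi$. Hence

$$\sum_{s\ge t}\sum_ll\,\mu_{s,l}=\sum_{l=1}^H\pi_l\le(l^*+3)\pi.$$

Move all of the mass $\pi$ to the index $(t,l^*)$. The new distribution is feasible for $r_t$, and its mean level is lower by at most 3. Its barycenter is $v'=v-\Pi v+\pi\beta_{l^*}w_t$. Set

$$x'=x-\Pi x+\min\{\|\Pi x\|,\pi\beta_{l^*}\}\,w_t.$$

The first two claims in (16) are immediate. The vectors $x'-v'$ and $x-v$ have the same component orthogonal to $E_t$, and

$$\|\Pi(x'-v')\|=\max\{0,\pi\beta_{l^*}-\|\Pi x\|\}\le\|\Pi(v-x)\|.$$

Thus $\|x'-v'\|\le\|x-v\|$, which gives the third claim.

Now write $\Phi^f(\theta)$ for the value of (3) with regularizer $f$ and the queried step size. If $\theta\perp E_t$, then (16) gives

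$$\Phi^{r_t}(\theta)\le\Phi^r(\theta)+\tfrac34\rho.$$

For a general good query, a plane rotation $U$ through an angle at most $\arcsin(\rho/8)\le\rho/4$ makes $U\theta\perp E_t$. This rotation preserves $\mathcal K$ and $\omega$, and it moves each point of $\mathcal K$ by at most $\rho/8$. Hence $|\Phi^f(U\theta)-\Phi^f(\theta)|\le\rho/8$ for every $1$-Lipschitz $f$. Applying this to $r$ and $r_t$ yields

$$\Phi^{r_t}(\theta)\le\Phi^r(\theta)+\rho.$$

Because $r\le r_t$, the minimizer for $r_t$ has true objective value at most $\Phi^{r_t}(\theta)$. ∎
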